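# Multiagent Reinforcement Learning: Reaching Stationary Nash Equilibrium along a Single Trajectory with a Near-Optimal Number of Mistakes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a learning process for general-sum discounted stochastic games that runs on one trajectory, with no simulator, restarts or reachability assumption. Let N be the number of states and A the set of joint actions. With high probability, at all but Õ(N|A|/((1−γ)³ε²)) steps, the stationary profile being played is an ε-equilibrium at the current state, and no agent gains more than ε by abandoning the learning process. The dependence on N, γ and ε is optimal up to logarithms. The process works with any equilibrium solver. Combined with replicator time averages, it removes the model-accuracy hypothesis from Akchurina's ε-equilibrium theorem.

**Categories and Subject Descriptors:** I.2.6 Learning; I.2.11 Multiagent systems

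**General Terms:** Algorithms, Theory

**Keywords:** stochastic games, stationary equilibrium, sample complexity of exploration

## 1. INTRODUCTION

An agent that learns by acting pays for information with bad decisions. When several agents learn together, a step is bad if one of them could profit from a deviation. How many such steps are unavoidable in an unknown stochastic game? Write H = 1/(1−γ).

Akchurina [1, Theorem 2] showed that time averages of replicator dynamics, run on an estimated game, form an approximate equilibrium of the true game. The theorem puts conditions on the orbit. It also assumes that every transition probability is known to within ς, and its bound contains a term of order NH²ς. It does not say whether or when play produces such a model.

Later guarantees need extra structure or extra access. Recent convergence results treat zero-sum and identical-interest games [5] or independent chains [7]. The mistake bound of [17] restricts the stage games. The results of [15, 18] use a simulator, and [13] uses restarts, a finite horizon and a number of episodes quadratic in N.

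Even for one agent, the optimal number of mistakes in the sense of [10] has, to our knowledge, remained open. The lower bound N|A|H³/ε² is matched when each action has at most two successors [11], or when ε is polynomially small [20]. The general upper bounds lose a factor N or a power of H [11, 16, 20].

We prove the bound Õ(N|A|H³/ε²) for all general-sum games and all ε ≤ H. The main obstacle is peculiar to a single trajectory. Observed transitions determine which states become well known, and hence which equilibrium is chosen. The chosen equilibrium therefore depends on the samples that should validate it. Our agents **forget random dyadic blocks of their history and take their samples from the forgotten blocks**. Apart from those samples, a forgotten block affects the future only through the state in which it ends.

Several ingredients are borrowed:

- the rewarding absorbing state comes from R-max [2];
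- a bonus inversely proportional to the visit count, with variances absorbed in the analysis, appears in [12];
- fitting a distribution by multiplicative updates follows [9];
- bounding overfitting by the length of a transcript follows [6];
- our predictors use the method of mixtures [4] in the manner of coin betting [14].

Dependence through visit counts is treated by another method, for finite-horizon decision processes, in [19].

Section 2 contains definitions and auxiliary results, and Section 3 the main theorem. Section 4 discusses its sharpness. Sections 5 and 6 present the resulting algorithm and compare it with earlier bounds.

## 2. PRELIMINARIES

*Definition 1.* A discounted stochastic game Γ has n agents, a set S of N ≥ 2 states, finite action sets Aᵏ with product A, and a discount factor γ ∈ [0,1). Each *pair* z = (s,a) ∈ S×A has rewards rᵏ(z) and a distribution p_z of the next state. There are D = N|A| pairs.

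We scale the rewards of Γ to [0,1]. As in [1, Theorem 2], rewards are known and transitions are unknown. The agents observe states and joint actions. They share a random seed for bookkeeping, but draw their actions independently.

*Definition 2.* For a stationary profile y, let vᵏ(s,y) be the expected discounted reward of agent k from s. Let $v^k_*(s,y)$ be its value under a best response to the other agents. Put

$$\operatorname{gap}(s,y)=\max_k\,[v^k_*(s,y)-v^k(s,y)].$$

The profile is an *ε-equilibrium at s* if gap(s,y) ≤ ε.

A best response solves a Markov decision process, so it can be taken stationary.

*Definition 3.* Given distributions q_z on S and numbers β_z ∈ [0,1], the *model game* has the rewards of Γ and an extra absorbing state that pays 2 to everyone. From z it moves to that state with probability β_z, and otherwise according to q_z. Its values are marked with a tilde and lie in [0,2H].

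For a signed measure μ we write μ(f) = Σ_s μ(s)f(s). Fix ε ∈ (0,H] and δ ∈ (0,1), and put

$$\Theta=\frac{2nDH^2}{\varepsilon\delta},\qquad \Lambda=\lceil C_0\ln\Theta\rceil,\qquad \rho=\frac{\varepsilon}{64H}.$$

A quantity is *polynomial* if it is at most (ΘΛ)^c for an absolute constant c. We take the absolute constant C₀ so large that each of the finitely many polynomial quantities below is less than $2^{\Lambda-1}$.

### 2.1 Useful Theorems

Let p be a distribution on S and 0 < θ ≤ 2⁻⁸. A *query* is a function φ: S → [−1,1]. It is *admissible* if p(φ²) ≤ θ. An answer to it is *accurate* if it is within θ/16 of p(φ).

To *check* a positive distribution q against f: S → [0,1], write φ = λ(f − q(f)) and start with λ = √θ.

1. While λ ≤ 1/4 and the answer to the query φ² is at most 3θ/16, double λ.
2. Query φ. If the answer has absolute value at most 3θ, *accept*.
3. Otherwise *reject*, and replace q by the distribution q·(1+ζφ), where ζ is the sign of the answer.

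A check makes at most log₂(1/θ) queries, and always |φ| ≤ 1/2.

**Lemma 1.** *As long as the answers are accurate, the next query is admissible. With accurate answers, a rejection lowers KL(p‖q) by at least θ, and an acceptance implies*

$$|q(f)-p(f)|\le \rho\operatorname{Var}_p f+64\theta/\rho .$$

*Proof.* Initially p(φ²) ≤ θ, and λ is doubled only when p(φ²) ≤ θ/4. So φ and φ² stay admissible.

On rejection ζp(φ) ≥ 2θ. The divergence falls by p(ln(1+ζφ)) ≥ ζp(φ) − p(φ²) ≥ θ.

On acceptance, d = |p(f) − q(f)| satisfies λd ≤ 4θ. If λ > 1/4, then d ≤ 16θ. Otherwise p(φ²) > θ/8, so λ²Var_p f ≥ θ/8 − 16θ² ≥ θ/16 and d ≤ 16√(θ Var_p f). Each of these bounds on d implies the claim. □

Next put τ = θ/(64Λ) and

$$F(g,v)=\sqrt{\frac{\theta}{\theta+v}}\,\exp\frac{g^2}{2(\theta+v)} .$$

A *predictor* stores functions G and V on S, initially zero. On input ψ: S → [−1,1] it predicts

$$\pi=\frac{\tau}{4N}\sum_s\big[F(G+\psi,V+\psi^2)-F(G-\psi,V+\psi^2)\big](s).$$

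Its *target* is a fixed signed measure μ with all |μ(s)| ≤ 1. When |μ(ψ) − π| > τ, a *correction* adds ζψ to G and ψ² to V, where ζ is the sign of μ(ψ) − π. A correction thus learns only a sign from the target. Let

$$G^\circ=G\cdot 1\{G^2\le 6\Lambda(\theta+V)\}.$$

**Lemma 2.** *Suppose $\tau/(2N)\ge 2^{-\Lambda}$. After $d<2^\Lambda$ corrections, μ(G°) ≥ dτ/2. If ν is a distribution with ν(ψ²) ≤ 4θ at every correction, then ν(G°²) ≤ 30Λθd.*

*Proof.* Assume d ≥ 1. The number F(g,v) is the mean of exp(ξg − ξ²v/2) for a centered Gaussian ξ of variance 1/θ. Since cosh u ≤ exp(u²/2),

$$\tfrac12\big[F(g+x,v+x^2)+F(g-x,v+x^2)\big]\le F(g,v).$$

So a correction increases Φ = (τ/(2N)) Σ_s F(G(s),V(s)) by at most ζπ. Initially Φ = τ/2. Summing ζ(μ(ψ) − π) > τ over the corrections gives

$$d\tau\le\mu(G)-\Phi+\tau/2.$$

A state with G ≠ G° contributes at least $2^{-2\Lambda}e^{3\Lambda}\ge d\ge|\mu(s)G(s)|$ to Φ. Hence μ(G) − Φ ≤ μ(G°), which proves the first claim. The second follows from ν(V) ≤ 4θd. □

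The next theorem compares gaps in the model and in Γ.

**Theorem 1.** *Let y have gap at most η at every state of a model game. Suppose that*

$$|q_z(f)-p_z(f)|\le\rho\operatorname{Var}_{p_z}f+\beta_z/2 \tag{1}$$

*whenever β_z < 1 and f is one of the 2n functions $\tilde v^k(\cdot,y)/(2H)$, $\tilde v^k_*(\cdot,y)/(2H)$ on S. Let $\beta^\circ_z\in[0,1]$ satisfy $\beta_z\le\beta^\circ_z+\rho/H$, and let U be the unique solution of*

$$U(s)=\min\big\{1,\ \mathbb E_{a\sim y_s}[\beta^\circ_{s,a}+\gamma p_{s,a}(U)]\big\}. \tag{2}$$

*Then in Γ we have gap(s,y) ≤ η + ε/4 + 8H·U(s) for all s.*

*Proof.* Fix k and drop the index z. Write g = rᵏ/(2H), c = β + (1−β)q(f), Q = g + γc ∈ [0,1] and σ² = Var_p f. We use twice that the fixed point of a monotone contraction lies above its subsolutions and below its supersolutions.

*Deviations.* Let $f=\tilde v^k_*/(2H)$. If β = 1 or q(f) ≥ 1/2, then c ≥ 1/2. Otherwise c ≥ q(f) + β/2 ≥ p(f) − ρσ².

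On [0,1] the function Ψ(x) = x + ρ(1−x²) is concave, is at least x, and has slope in [1−2ρ,1]. Also p(Ψ(f)) = Ψ(p(f)) − ρσ². Therefore

$$\Psi(Q)\ge(1-2\rho)g+\gamma\Psi(c)\ge(1-2\rho)g+\gamma\min\{1/2,\ p(\Psi(f))\}.$$

Let x be obtained from y by a stationary deviation of agent k. Then $f(s)\ge\mathbb E_{x_s}Q$, so by concavity

$$\Psi(f(s))\ge\mathbb E_{x_s}\big[(1-2\rho)g+\gamma\min\{1/2,\ p(\Psi(f))\}\big].$$

The function (1−2ρ)vᵏ(·,x)/(2H) is at most 1/2 and satisfies this relation with equality. It is therefore at most Ψ(f) ≤ f + ρ. This gives $v^k_*\le\tilde v^k_*+4\rho H$.

*Conforming play.* Now let $f=\tilde v^k/(2H)$. By (1), or trivially if β = 1,

$$Q-\gamma p(f)\le w:=g+\gamma\rho\sigma^2+2\beta .$$

Hence Q² ≤ (γp(f))² + 2w ≤ γp(f²) − γσ² + 2w. For χ(x) = x + 2ρx², using ρ ≤ 1/4, we obtain

$$\chi(Q)\le\gamma p(\chi(f))+(1+4\rho)g+4\beta .$$

Convexity gives $\chi(f(s))\le\mathbb E_{y_s}\chi(Q)$. It follows that

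$$\tfrac14\big[\chi(f)-(1+4\rho)v^k/(2H)-4\rho\big]$$

is a subsolution of (2), and so is at most U. Thus $\tilde v^k\le v^k+12\rho H+8HU$. Combine the two estimates and use 16ρH = ε/4. □

## 3. ε-EQUILIBRIUM THEOREM

A *solver* is any map from model games to stationary profiles. Fix one. Put

$$J=\lceil\log_2(128H/\rho^2)\rceil,\qquad K=2^{33}\Lambda^5,\qquad W=\lceil H\ln(4H/\varepsilon)\rceil,$$

$$\theta_j=2^{-j},\qquad b_j=K2^j,\qquad M_j=66\Lambda^4b_j\qquad(8\le j\le J).$$

Since $2^J$ is polynomial, J < Λ. All agents run identical copies of the following process.

**Memory.** The memory holds a profile and a count for each pair, initially zero. The *level* of z is the largest j for which its count is at least M_j, if there is one. For each *item* (z,j) the memory also holds an estimator and at most one *batch* of each *color* l = 1,…,Λ. A batch consists of b_j observed successors of z. Initially there are no batches.

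**Estimators.** Fix an item (z,j). Write θ = θ_j, let $\hat p_l$ be the empirical distribution of its batch of color l, and put $\hat p_0=0$. The estimator stores 2Λ predictors and functions Z₁,…,Z_Λ on S, initially zero. For a query φ define

$$\varphi_{\Lambda+1}=\varphi,\qquad\varphi_l=\varphi_{l+1}\cdot1\{Z_l<1\},\qquad\varphi_0=0 .$$

Each *stage* l = 1,…,Λ has three tests.

- The *cut test* fires if $\hat p_l(\varphi_l^2)>4\theta$. Its correction adds $\varphi_l^2$ to Z_l.
- The *direct test* uses a predictor with target $\hat p_l$ and input $\varphi_l-\varphi_{l-1}$.
- The *difference test* uses a predictor with target $\hat p_l-\hat p_{l-1}$ and input $\varphi_{l-1}$.

The last two fire if the prediction errs by more than τ.

A *pass* examines the cut tests from stage Λ down to 1, and then the other tests in a fixed order. The first test that fires is corrected, and a new pass begins. If none fires, the answer is the sum of the 2Λ predictions. By telescoping, this answer is within 2Λτ = θ/32 of $\hat p_\Lambda(\varphi_\Lambda)$.

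**Planning.** Put β_z = min{1, 128θ_j/ρ} if z has level j, and β_z = 1 if it has none. Make every q_z uniform.

In each round, apply the solver to the model game. Then, for each z with a level j, check q_z against the 2n functions of Theorem 1, using the estimator of (z,j). A rejection starts a new round. If all checks accept, store the profile. The initial profile is the solver's output when no pair has a level.

**Play and forgetting.** At a *regular* step the agents play the stored profile. A regular step is a *tick* if the pair z played has count below M_J. Ticks are numbered 1, 2, … in real time. A *block* is a set of ticks $\{i2^h+1,\dots,(i+1)2^h\}$ with i ≥ 0 and 0 ≤ h < Λ. After the transition of a tick, the agents do the following.

1. They increase the count of z.
2. They consider the blocks ending at this tick, shortest first. Each is independently *erased* with probability 1/(4Λ), and then receives a uniform color l. On erasure:
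   - the whole memory is restored to its content just before the block's first tick;
   - each item (z′,j) lacking color l receives a batch of that color, provided the block has at least 2b_j ticks at z′, forgotten ones included. The batch consists of the successors numbered b_j+1,…,2b_j among these ticks.
3. If no block was erased and the count of z equals some M_j, they plan.
4. If they planned, or an erasure undid a planning, they *wait*: they play the previous profile for W more steps and record nothing.

The process *aborts*, keeping its profile forever, if a planning needs a missing batch, or if the total number of ticks or of passes would reach $2^{\Lambda-1}$.

Let s_t and y_t be the state and profile at step t. Let η_t be the largest gap of y_t in the model game for which it was computed.

**Theorem 2.** *For every game, initial state and solver, the following holds with probability at least 1−δ. The profile changes O(DΛ²) times, and at all but*

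$$O\!\left(\frac{N|A|\,\Lambda^{11}}{(1-\gamma)^3\varepsilon^2}\right)$$

*steps t of the infinite trajectory:*

1. *gap(s_t,y_t) ≤ η_t + ε in Γ;*
2. *no agent can raise its expected discounted reward from step t on by more than η_t + ε by switching to any history-dependent strategy, while the others continue the learning process.*

*The implied constants are absolute.*

*Proof.* For the analysis, stop the run at an abort or just before an inadmissible query. We exclude five events, each of probability at most $2^{-\Lambda}\le\delta/5$, and show that outside them the run never stops.

A tick, planning or correction is *remembered* until a block containing its tick is erased. The memory is always the result of the remembered operations and surviving batch deposits, applied in order. In particular, an estimator had the same batches at all its remembered corrections.

**Step 1: forgetting loses little.** We use the following types of events:

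- plannings;
- corrections of a given stage, for all items together;
- for a given item (z,j), ticks at z made while its count is below M_j.

We claim that, outside probability $2^{-\Lambda}$, every type satisfies

$$\text{total number}\le12\Lambda\cdot(\text{largest number remembered at one time}). \tag{3}$$

A tick lies in Λ blocks. So, given the past, an event is ever forgotten with probability at most 1/4.

Fix m and divide the events of one type into consecutive groups of 2m. Call a group *lost* if it is completed and more than m of its events have been forgotten by then. By Markov's inequality, this has probability at most 1/2 given the history up to the end of the previous group. The first 3Λ groups are therefore all lost with probability at most $2^{-3\Lambda}$. Exclude this for all types and all $m\le2^\Lambda$.

If at most m₀ events are ever remembered at once, the choice m = m₀+1 shows that the total is below 6Λ(m₀+1). If m₀ = 0, the total is zero. This proves (3).

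**Step 2: no batch is missing.** Fix a tick i, an item (z,j) and a color l. Call a block within {1,…,i} *visible* if no strictly larger block within {1,…,i} that contains it is erased. Call it *heavy* if it has at least 2b_j ticks at z. If a visible heavy block is erased with color l, the item has a batch of that color after tick i.

Fix a block size and condition on the coins of all larger blocks. This determines which blocks of that size are visible. Heaviness is decided before a block's own coin is tossed. So the probability that there are 16Λ³ visible heavy blocks of that size, none erased with color l, is at most

$$\big(1-1/(4\Lambda^2)\big)^{16\Lambda^3}\le e^{-4\Lambda}.$$

Exclude this for all ticks, items, colors and sizes, at total cost at most $2^{-\Lambda}$.

Suppose the count of z after tick i is at least M_j. Assign each remembered tick at z to the smallest completed heavy block containing it. Such a block is visible. Since {1,…,i} is a union of at most Λ blocks, at most 2b_jΛ ticks are unassigned. A block receives at most 4b_j ticks, because they all lie in halves that are not heavy.

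Hence there are at least 16Λ⁴ visible heavy blocks, and 16Λ³ of them have the same size. All colors are therefore present.

**Step 3: deterministic bounds for one estimator.** Put

$$R=960\Lambda\theta^2/\tau^2\le2^{22}\Lambda^3,$$

which is the same for all items. Let $d_l^{\rm cut}$, $d_l^{\rm dir}$ and $d_l^{\rm dif}$ count the estimator's remembered corrections of stage l.

We have 0 ≤ Z_l ≤ 2, and each cut correction raises $\hat p_l(Z_l)$ by more than 4θ. So $d_l^{\rm cut}\le1/(2\theta)$.

A predictor is corrected only when no cut test fires. Its input then has second moment at most 4θ under each batch occurring in its target. Lemma 2 and the Cauchy–Schwarz inequality give dτ/2 ≤ 2√(30Λθd). Thus

$$d_l^{\rm cut},\ d_l^{\rm dir},\ d_l^{\rm dif}\le R/\theta. \tag{4}$$

Let l < Λ. When cut test l is corrected, cut test l+1 has not fired. Hence $\hat p_{l+1}(Z_l)\le4\theta d_l^{\rm cut}$. The function G of the direct test of stage l+1 vanishes outside {Z_l ≥ 1}. For that predictor Cauchy–Schwarz improves to $d\tau/2\le(4\theta d_l^{\rm cut}\cdot30\Lambda\theta d)^{1/2}$, so

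$$d_{l+1}^{\rm dir}\le R\,d_l^{\rm cut}. \tag{5}$$

Let X_i and X′_i, for i ≤ b_j, be the batches of colors l and l+1. Take G° from the difference test of stage l+1, and put ξ_i = G°(X′_i) − G°(X_i) and λ = τ/(240Λθ). Define

$$Y^{\rm cut}=\sum_i\big(Z_l(X_i)/2-p_z(Z_l)\big),\qquad Y^{\rm dif}=\sum_i\big(\lambda\xi_i-\lambda^2\xi_i^2/2\big).$$

The first definition also applies when l = Λ.

Admissibility gives $p_z(Z_l)\le\theta d_l^{\rm cut}$. With $d=d_{l+1}^{\rm dif}$, Lemma 2 gives Σξ_i ≥ b_j dτ/2 and Σξ_i² ≤ 120b_jΛθd. Since b_jθ = K,

$$Y^{\rm cut}\ge K d_l^{\rm cut},\qquad Y^{\rm dif}\ge (K/R)\,d_{l+1}^{\rm dif}. \tag{6}$$

On the other hand, for *fixed* functions Z_l, G° and independent samples from p_z, both statistics satisfy

$$\mathbb E\,e^{Y}\le1. \tag{7}$$

For the first, use $e^{x/2}\le1+x$ on [0,2]. For the second, use the symmetry of ξ_i and cosh u ≤ exp(u²/2).

**Step 4: replaying the run without the batches.** Fix a stage l, a moment just after a pass, and some batches of colors at least l that are then in memory. The *source* of a batch is the block whose erasure deposited it. Its *exit state* is the state in which regular play resumed after that block.

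No larger block containing a source has been erased, since that would have removed the batch. So distinct sources are disjoint.

Address a pass by its tick and its number within that tick. A *description* lists:

- the stage l and the address of the moment;
- the address, test and sign of every correction of stage at least l made so far, for any item, remembered or not;
- the items and colors of the chosen batches, with their sources and exit states.

Fix a description and realize the process as follows. In a listed block B, read the successors at ticks at z from an independent sequence $X^{B,z}$ of samples from p_z. Give each tick an independent seed for all other randomness used from the preceding resumption of regular play until the next one. Let ω be the collection of seeds. This does not change the law of the process.

Define a *replay* from ω and the description alone. It skips each listed block, leaves the memory unchanged, and resumes at the listed exit state. It keeps no batches of colors at least l, and it ignores the stopping rules. At a listed pass it makes the listed correction. At any other pass it examines only the tests of stages below l.

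Suppose the run fits the description. By induction over ticks and passes, outside the listed blocks the replay has the same state and memory as the run, except for the omitted batches. Three facts give the induction step:

- erasing a listed block removes all its effects on memory except deposits of a color at least l;
- tests of stages below l read only colors below l;
- answers and corrections use no batch once the test and sign are known.

Thus, when the run fits the description, its functions Z_l and G° and its current query equal functions of ω. Set these functions to zero if the replay never reaches the moment.

The chosen batches occupy fixed segments of the sequences $X^{B,z}$. These segments are disjoint, because a block has one color and the intervals (b_j,2b_j] are disjoint. They are therefore independent of each other and of ω.

**Step 5: all answers are accurate.** Consider either the cut test of stage l or the difference test of stage l+1. Choose the items having a remembered correction of that test, and the batches that the test uses. If the description lists m ≥ 1 corrections, at most m items are chosen.

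A correction has at most $2^{3\Lambda}$ specifications. An item with its sources and exit states, or an empty slot, has at most $2^{4\Lambda}$. The moment and the test have at most $2^{3\Lambda}$. So there are at most $2^{10\Lambda m}$ descriptions.

By Step 4 and (7), the probability that the run fits a given description and the chosen items have ΣY ≥ 10Λm is at most $e^{-10\Lambda m}$. The sum over all descriptions is at most $2^{-\Lambda}$. Exclude these events.

Let E_l be the total number of corrections of stages at least l in the run. By (6), at every moment,

$$\sum_{\rm items}d_l^{\rm cut}\le10\Lambda E_l/K,\qquad\sum_{\rm items}d_{l+1}^{\rm dif}\le10R\Lambda E_l/K .$$

With (5) and $E_{l+1}\le E_l$, this shows that at most 30RΛE_l/K corrections of stage l+1 are ever remembered at once. By (3),

$$E_{l+1}-E_{l+2}\le360R\Lambda^2E_l/K\le E_l/4 .$$

Downward induction from $E_{\Lambda+1}=0$ yields $E_{l+1}\le E_l/2$. Since $E_1<2^{\Lambda-1}$, we conclude that $E_\Lambda=0$. Hence Z_Λ = 0 always, and every answer is within θ/32 of $\hat p_\Lambda(\varphi)$.

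Apply Step 4 once more, with l = Λ, no corrections and one batch. There are at most $2^{5\Lambda}$ descriptions. For a fixed admissible φ, Bernstein's inequality gives

$$\Pr\big(|\hat p_\Lambda(\varphi)-p_z(\varphi)|>\theta/32\big)\le2e^{-K/2100}.$$

So, outside probability $2^{-\Lambda}$, every answer is accurate. By Lemma 1, no inadmissible query arises.

Since KL(p_z‖q_z) starts at no more than ln N, a planning has at most $1+D2^J\ln N$ rounds. By (3), there are at most 12ΛDJ plannings and 12ΛDM_J ticks. By (3) and (4), the number of corrections is polynomial, and hence so is the number of passes. Together with Step 2, this rules out an abort. By Lemma 1, every stored profile satisfies (1).

**Step 6: counting the exceptional steps.** Put $\beta^\circ_z=0$ at level J and $\beta^\circ_z=\beta_z$ otherwise. The choice of J gives $\beta_z\le\beta^\circ_z+\rho/H$, so Theorem 1 applies. At a regular step t, let U_t be the solution of (2) for the stored profile, and let $\beta^\circ_t$ refer to the pair played.

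By (3), a pair is played at most 12ΛM₈ times without a level, and at most $12\Lambda M_{j+1}$ times at level j < J. Summing over regular steps,

$$\sum_t\beta^\circ_t=O(D\Lambda^{11}/\rho).$$

Each planning causes at most two waits, one when it is made and one when it is undone. So there are O(DΛ²) waits and profile changes, and U_t is constant between waits.

Condition on the past, and write u = U_t(s_t) and u′ = U_t(s_{t+1}). By (2), $u\le\mathbb E\beta^\circ_t+\gamma\mathbb Eu'$. Hence $\mathbb Eu'\ge u+u/H-2\mathbb E\beta^\circ_t$. Since $3(1-e^{-2x})\ge2x$ on [0,1],

$$\mathbb E\big[(4-u')e^{-2\beta^\circ_t}\big]\le4-u-u/H\le(4-u)e^{-u/(4H)}.$$

The running product, over regular steps, of

$$\frac{4-u'}{4-u}\exp\Big(\frac u{4H}-2\beta^\circ_t\Big)$$

is therefore a nonnegative supermartingale. By Ville's inequality it stays below $2^\Lambda$, outside probability $2^{-\Lambda}$. Between waits the fractions telescope to at least 3/4. Taking logarithms gives

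$$\sum_tU_t(s_t)=O(DH^2\Lambda^{11}/\varepsilon). \tag{8}$$

So O(DH³Λ¹¹/ε²) regular steps have U_t(s_t) > ε/(32H). The waits take O(DHΛ³) steps, which is within the same bound because ε ≤ H. At every other step Theorem 1 gives gap(s_t,y_t) ≤ η_t + ε/2. This proves assertion 1.

After a regular step, the other agents keep playing y_t for at least W steps, whatever agent k does. So a deviation earns at most $v^k_*(s_t,y_t)+\gamma^WH$, while conforming earns at least $v^k(s_t,y_t)-\gamma^WH$. As $2\gamma^WH\le\varepsilon/2$, assertion 2 follows. □

## 4. DISCUSSION AND LOWER ESTIMATES

Theorem 2 concerns the current state because, without reachability assumptions, other states may never be observed. Its dependence on N, H and ε cannot be improved beyond logarithms. We verify this for our definition of a mistake, adapting the construction of [11].

**Proposition 1.** *Let γ ≥ 1/2, ε ≤ H/80, m = |A¹| ≥ 2, and let 4 divide N. For every learning process that plays a stationary profile y_t at each step, there is a game in which, with probability at least 1/20, gap(s_t,y_t) > ε at Ω(NmH³/ε²) steps.*

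*Proof.* Only agent 1 matters. Arrange N/4 gadgets in a cycle and put κ = 20ε/H. Gadget i has four states.

- A waiting state leads to a choice state.
- The choice state leads to a good state with probability 1/2 + κ·1{a¹ = a_i}, and otherwise to a bad state.
- The good and bad states lead to the next waiting state.

Waiting, good and bad states are left with probability 1−γ per step. Good states pay 1 and all others pay 0. Choose the a_i independently and uniformly.

Suppose y_t gives a_i probability at most 1/2 at the choice state. Then its gap at the waiting state is at least (γ/(1+γ))²κH/2 > ε.

Let h = ⌈H⌉ and I = 1 + ⌊m/(200κ²)⌋. For gadget i and one of the first I laps, let X count such steps among the first h steps of the stay in the waiting state.

If the bias of gadget i is removed, play is independent of a_i. Then $\mathbb EX\ge\frac12\sum_{t<h}\gamma^t\ge h/5$. Up to the end of this stay, the divergence from the unbiased law to the true one, averaged over a_i, is at most 4κ²(I−1)/m ≤ 1/50. By Pinsker's inequality, the true expectation of X is at least h/10.

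The sum of these counts is at most NIh/4, and its mean is at least a tenth of that. It is therefore at least NIh/80 with probability at least 1/20. Some choice of the a_i achieves this. □

Nor can the estimators be replaced by empirical frequencies. Take γ = 1/2 and two agents with two actions each. At a root state, agent 1 either takes 3/8 and ends the game, or moves to a uniformly chosen one of N−2 middle states. There both agents receive 1 for (1,1), 1/4 for (2,2) and 0 otherwise, and the game ends.

With at most (N−2)/6 samples per pair, at most a third of the middle states are seen from the root. Consider the profile that moves on at the root, plays (1,1) at the seen states and plays (2,2) elsewhere. It is an exact equilibrium of the empirical game. Its true value at the root is at most 1/4, so its gap is at least 1/8.

A guarantee for *every* empirical equilibrium, as stated in [15, Theorems 2 and 3], thus requires Ω(N) samples per pair. We make no use of those two statements.

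## 5. NASH-RF ALGORITHM

Algorithm 1 summarizes the process. The letters RF stand for random forgetting.

```
Algorithm 1  Nash-RF for agent k
Input: accuracy ε, confidence δ, a solver
store the solver's profile for the model with all β_z = 1
loop
    play own component of the stored profile; observe z and its successor
    if the count of z is below M_J then
        increase the count of z
        erase each block ending now with probability 1/(4Λ)
        if none was erased and z has reached a new level then plan
        if a planning was made or undone then wait W steps
end loop
```

The solver may return the time average of a replicator orbit of the model game, as Nash-DE does. Suppose the orbit that produced y_t satisfies conditions 1 and 2 of [1, Theorem 2] with tolerances ε₁,…,ε₄. The model game is known exactly, so that theorem applies with no model error and with R_max = 2. It gives

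$$\eta_t\le H\big[(2+6\gamma)\big(\varepsilon_1+|A|(2\varepsilon_3+\gamma\varepsilon_4)\big)+(1+2\gamma)\varepsilon_2\big].$$

Theorem 2 transfers this bound to the unknown game at an additive cost ε, with no hypothesis on the accuracy of the model. Another choice of solver removes the orbit conditions as well.

**Corollary 1.** *There is an algorithm with the following properties in every game, with probability at least 1−δ.*

1. *Both assertions of Theorem 2 hold with ε in place of η_t + ε, at all but Õ(N|A|H³/ε²) steps.*
2. *The profile is eventually constant, and it is then an ε-equilibrium at every state visited infinitely often.*
3. *For any given T, a suitable choice of ε gives $\sum_{t<T}\operatorname{gap}(s_t,y_t)=\tilde O\big(\sqrt{N|A|H^3T}\big)$.*

*Proof.* Every finite discounted stochastic game has a stationary equilibrium [8], and the gap is continuous in the profile. So enumerating rational profiles finds one with model gap at most ε/2. Use this solver and apply Theorem 2 with ε/2. This gives the first claim, and the second follows because changes and exceptions are finite in number.

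Theorem 1, inequality (8) and the bound on the waits bound the sum in the third claim by εT + Õ(DH³/ε). Take ε = √(DH³/T) if T ≥ DH. For smaller T the trivial bound HT suffices. □

If all transition probabilities are positive, every state almost surely recurs. The final profile is then an ε-equilibrium at all states, in the sense of [1].

## 6. COMPARISON OF RESULTS

Table 1 lists bounds for arbitrary transitions, with logarithms omitted. Its first row combines [1, Theorem 2] with Hoeffding's inequality.

**Table 1: Guarantees for accuracy ε**

| Work | Games | Access | Bound |
|---|---|---|---|
| [1] | general-sum, orbit conditions | every pair sampled | N²DH⁴/ε² samples |
| [13] | general-sum, finite horizon H | restarts | NDH⁴/ε² episodes |
| [16] | one agent | one trajectory | DH⁶/ε² mistakes |
| [20] | one agent | one trajectory | DH^{5.5}/ε² mistakes |
| [11] | one agent | one trajectory | NDH³/ε² mistakes |
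| Corollary 1 | general-sum | one trajectory | DH³/ε² mistakes |

For one agent, assertion 2 of Theorem 2 is the criterion of [10], and value iteration can serve as the solver. The lower bound of [11] is then matched up to logarithms by an algorithm that uses polynomially many arithmetic operations per step.

## 7. CONCLUSION

The model-accuracy hypothesis of [1] can be replaced by a guarantee that the agents obtain from their own play. In every general-sum discounted game, Õ(N|A|H³/ε²) steps out of equilibrium suffice on a single trajectory.

The result is statistical. The solver is called polynomially often, but its task is PPAD-hard in general [3], and we do not claim that replicator orbits always satisfy the conditions of [1]. The constants and the power of Λ are far from practical. Our lower bound contains one agent's action count, so it matches the factor |A| only when the other agents have boundedly many joint actions.
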